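# Reliability of mass synchronization: Exact threshold for Lorentzian targets and its breakdown under a frequency cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the source–target model of mass synchronization, one population of phase oscillators imposes its rhythm on others. We ask whether the source signal, whatever its form, determines the long-time order parameter of a target. If it does, we call the target reliable. We work in the thermodynamic limit, with initial states that have a density or are of Ott–Antonsen type. Consider a Lorentzian target of half width $\gamma$, internal coupling $K$ and phase lag $\alpha$. We prove that it is reliable exactly when $K\le K_*$, where $K_*=2\gamma/\cos\alpha$ for $|\alpha|\le\pi/3$ and $K_*=\gamma/(1-\sin(|\alpha|/2))^2$ for $\pi/3\le|\alpha|<\pi$. Above $K_*$, a suitable periodically modulated drive creates a horseshoe. For lags beyond $\pi/3$ this happens even in targets that cannot synchronize by themselves. Weakly coupled networks of targets with sufficiently regular frequency densities are reliable for all lags and delays. In contrast, at zero lag a uniform or symmetrically truncated Lorentzian target is unreliable at every sufficiently small positive coupling.

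**A pacemaker can synchronize a group of oscillators that would otherwise be incoherent. It is tempting to conclude that the rhythm of this group is dictated by the pacemaker, so that replaying the same signal would reproduce the same response. For an infinite population with Lorentzian frequencies we find exactly when this is true. The answer changes at a phase lag of sixty degrees, beyond which a normally silent group can respond to one signal in several ways. We also show that a sharp edge in the frequency distribution can make the response ambiguous at arbitrarily weak coupling.**

## I. INTRODUCTION

Chandrasekar, Sheeba and Lakshmanan [1] modelled pathological brain rhythms by coupled populations of phase oscillators. A source population synchronizes and then carries along targets whose own coupling is too weak to synchronize them. They proposed that the strength of synchronization in the source governs that in the targets, and they used delayed feedback to suppress it.

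This picture raises a question. Is the synchronization of such a target determined by the signal it receives, or can it also depend, for ever, on the initial state of the target? Under back coupling or stimulation the signal need not be harmonic, so the question should be asked for all signals. Agreement between two identically driven copies of a system is known as generalized synchronization [2], reliability [3] or the echo state property.

The closest earlier results concern special drives. Harmonic forcing was studied by Sakaguchi [4], by Antonsen *et al.* [5] and, using the Ott–Antonsen (OA) reduction [6], by Childs and Strogatz [7]. At zero lag, Childs and Strogatz found that saddle-node bifurcations require $K\ge2\gamma$. Without a drive, Dietert proved global decay of the order parameter below an explicit coupling [8,9]. Collective chaos has been observed with modulated coupling [10] and in mutually coupled populations [11]. Driven Kuramoto populations have been used as computing reservoirs [12], and the reliability of single oscillators inside a finite ensemble is studied in [13]. We know of no earlier threshold for a population that is valid for every drive.

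Section II defines the model. Section III states the exact threshold for Lorentzian targets, and Sec. IV treats other distributions and networks. The proofs are in Sec. V, and Sec. VI concludes.

## II. THE MODEL

In the thermodynamic limit a target is a probability measure $\rho_t$ on pairs $(\theta,\omega)$ with frequency marginal $g(\omega)d\omega$. It is transported by

$$\dot\theta=\omega+\operatorname{Im}(He^{-i\theta}),\qquad H=\kappa z+u,\qquad z=\int e^{i\theta}d\rho_t. \tag{1}$$

Here $\kappa=Ke^{-i\alpha}$ with $K\ge0$, and the drive $u(t)$ is any bounded measurable complex function. Solutions exist and are unique by the usual Picard iteration for $z$.

In the notation of [1], $K=\sigma_{22}$, $\alpha=\alpha_{22}$, and $u$ is $\sigma_{21}e^{-i\alpha_{21}}z_1(t)$ plus any stimulus. The target may act back on the source or the stimulus. In that case we record $u$ and feed it to a second copy of the target.

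Let $\mathbb D$ be the open unit disc and $\mathbb C_+$ the open upper half-plane. Let $P_w$ be the Poisson measure on the circle with mean $w$, which is a point mass when $|w|=1$. An *OA state* is a measure $P_{a_0(\omega)}(d\theta)g(\omega)d\omega$, where $a_0(\omega)$ is the boundary value of a holomorphic map $a_0:\mathbb C_+\to\mathbb D$. A state is *admissible* if it has a density or is an OA state. Some restriction is needed even when $K=0$, since locked oscillators could be placed exactly on their unstable equilibria.

**Definition.** The target is *reliable* if, for every drive and every two admissible initial states, the order parameters satisfy $z(t)-\tilde z(t)\to0$ as $t\to\infty$.

For the Lorentzian $g(\omega)=\frac{\gamma}{\pi}[(\omega-\omega_0)^2+\gamma^2]^{-1}$, OA states obey [6]

$$\dot z=(i\omega_0-\gamma)z+\tfrac12(H-\bar Hz^2),\qquad H=\kappa z+u. \tag{2}$$

Taking $a_0$ constant shows that every solution of (2) in $\mathbb D$ comes from an initial state with a density.

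## III. OCCURRENCE AND LOSS OF RELIABILITY

An undriven Lorentzian target has a synchronized OA state exactly when $K\cos\alpha>2\gamma$. Reliability has its own threshold,

$$K_*=\begin{cases}\dfrac{2\gamma}{\cos\alpha},&|\alpha|\le\pi/3,\\[3mm] \dfrac{\gamma}{(1-\sin(|\alpha|/2))^2},&\pi/3\le|\alpha|<\pi.\end{cases} \tag{3}$$

**Theorem 1.** *Let $g$ be Lorentzian and $|\alpha|<\pi$.*

*(a) If $K\le K_*$, the target is reliable.*

*(b) If $K>K_*$, it is unreliable. More precisely, there is a drive, continuous and periodic in a uniformly rotating frame, for which the period map of (2) in that frame has a compact invariant set conjugate to the full shift on two symbols.*

*(c) If $K>K_*$ and $K\cos\alpha\le2\gamma$, there is a harmonic drive $u_0e^{i\Omega t}$ for which (2) has two asymptotically stable entrained states with different values of $|z|$.*

Thus the inability to synchronize alone guarantees reliability exactly when $|\alpha|\le\pi/3$. The drive in (c) is produced by a steadily synchronized source without back coupling, for suitable $\sigma_{21}$ and source frequency. So even in the simplest setting of [1], the synchronization of the source need not determine that of the target.

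The target in Fig. 2 of [1] has $K=0.1$, $\gamma=0.05$ and $\alpha=0$. It lies exactly at $K_*$ and is reliable. In Fig. 4 of [1] the lag is $\pi/2-0.1$. There $K_*\approx0.46$, whereas spontaneous synchronization begins only at $K\approx1.00$.

## IV. ROLE OF THE FREQUENCY DISTRIBUTION

We say that an integrable function $g$ has *gain at most $G$* if there is a finite complex measure $m$ on $\mathbb C_+$ such that

$$\int_{\mathbb R}gf\,d\omega=\int f\,dm,\qquad \int\frac{d|m|(\zeta)}{2\operatorname{Im}\zeta}\le G, \tag{4}$$

for every bounded holomorphic $f$ on $\mathbb C_+$.

**Proposition.** *(i) A mixture of Lorentzians with common centre $\omega_0$ and $g(\omega_0)<\infty$ has gain at most $\pi g(\omega_0)/2$.*

*(ii) A Gaussian of unit variance has gain at most $\sqrt e/2$.*

*(iii) If $g,g'\in L^1$ and $g''$ is a finite measure, then $g$ has finite gain.*

Now consider finitely many targets, labelled by $\eta$. Let the field $H_\eta$ be a drive $u_\eta$ plus finitely many terms $c\,z_{\eta'}(t-\tau)$, with $c\in\mathbb C$ and $\tau\ge0$. Let $\sigma_{\eta\eta'}$ be the sum of $|c|$ over the terms containing $z_{\eta'}$. This includes the delayed feedback of [1]. Reliability now means that $z_\eta-\tilde z_\eta\to0$ for every $\eta$, for all drives, admissible states and bounded prehistories.

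**Theorem 2.** *(a) Suppose that $g_\eta$ has gain at most $G_\eta$ and that the matrix $(G_\eta\sigma_{\eta\eta'})$ has spectral radius less than one. Then the network is reliable.*

*(b) Suppose that the $g_\eta$ are mixtures of Lorentzians centred at zero, that $G_\eta=\pi g_\eta(0)/2<\infty$, and that all coefficients $c$ are nonnegative. If the spectral radius exceeds one, the network is unreliable.*

For example, the two targets in Fig. 4 of [1] give spectral radius $0.6$. A Gaussian target of unit variance is reliable, at any lag, for $K<2/\sqrt e\approx1.21$. This is 76% of Kuramoto's critical coupling $\sqrt{8/\pi}$.

The regularity assumption cannot be dropped.

**Theorem 3.** *Let $\alpha=0$, and let $g=c\mathbf 1_{[-L,L]}+g_1$ be an even probability density, where $c,L>0$ and $g_1$ has finite gain. There is $K_0>0$ with the following property. For each $0<K<K_0$ there are a real continuous drive of some period $T$ and two OA solutions of (1) with*

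$$z_+\not\equiv z_-,\qquad z_\pm(t+T)=z_\mp(t).$$

*In particular, the target is unreliable.*

By Proposition (iii), this covers the uniform distribution. It also covers a Lorentzian or Gaussian truncated symmetrically, however far out in the tails.

## V. ANALYTICAL EXPLANATION

We use the Möbius structure of sinusoidally coupled oscillators [14] and its hyperbolic geometry [15], together with the general method of contraction metrics [16]. The useful fact is that the drive generates isometries of the metric $|dw|/(1-|w|^2)$, so its size drops out of the estimates.

### A. Response to a prescribed field

Fix a bounded field $H$. For $\operatorname{Im}\zeta\ge0$, let $M_{t,\zeta}$ be the flow from time $0$ to time $t$ of

$$\dot w=i\zeta w+\tfrac12(H-\bar Hw^2). \tag{5}$$

With $s=|w|^2$ and $y=\operatorname{Im}\zeta$ we have

$$\dot s=-2ys+(1-s)\operatorname{Re}(\bar Hw). \tag{6}$$

Hence $M_{t,\zeta}$ is a Möbius map of $\mathbb D$ into itself, and it is holomorphic in $\zeta$. For real $\zeta=\omega$ and $w=e^{i\theta}$, Eq. (5) is the phase equation in (1). Put $a(t,\zeta)=M_{t,\zeta}(0)$.

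Let $b$ be the variation of a solution when its initial value is varied and the field is varied by $h$. Then

$$\dot b=(i\zeta-\bar Hw)b+\tfrac12(h-\bar hw^2). \tag{7}$$

By (6) and (7), its hyperbolic length $\varrho=|b|/(1-s)$ satisfies, wherever $b\neq0$,

$$\frac{\dot\varrho}{\varrho}=-y\,\frac{1+s}{1-s}+\operatorname{Re}\frac{h-\bar hw^2}{2b}. \tag{8}$$

**Lemma 1.** *Let $y>0$. The map $M_{t,\zeta}$ multiplies hyperbolic distances by at most $e^{-yt}$. For two bounded fields,*

$$\limsup_{t\to\infty}|a-\tilde a|\le\frac1{2y}\limsup_{t\to\infty}|H-\tilde H|.$$

*Proof.* The first claim is (8) with $h=0$. For the second, use the fields $H+\xi h$, with $h=\tilde H-H$ and $0\le\xi\le1$. Equation (8) gives

$$\dot\varrho\le\frac{1+s}{1-s}\Big(-y\varrho+\frac{|h|}2\Big),\qquad\varrho(0)=0.$$

So $\varrho\le\|h\|_\infty/(2y)$ at all times. If $|h|\le\varepsilon$ after time $t_0$, the positive part of $\varrho-\varepsilon/(2y)$ then decays at least like $e^{-y(t-t_0)}$. Finally, $|a-\tilde a|\le\int_0^1\varrho\,d\xi$. ∎

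Suppose that $H$ is periodic. The period map is then a contraction, so (5) has a unique periodic solution $a^H(t,\zeta)$ in $\mathbb D$ (compare [17]). This solution attracts $a(t,\zeta)$, and is therefore holomorphic in $\zeta\in\mathbb C_+$. For fields with a common period, Lemma 1 gives

$$\|a^H-a^{\tilde H}\|_\infty\le\frac{\|H-\tilde H\|_\infty}{2y}. \tag{9}$$

The OA state with $a_0=a^H(0,\cdot)$ has the periodic order parameter $z[H]=\int g\,a^H\,d\omega$.

The next lemma is a version of the known attraction to the OA manifold [9,18]. We prove the form that we need.

**Lemma 2.** *For every density $g$, bounded field and admissible initial state,*

$$e(t):=z(t)-\int g(\omega)a(t,\omega)\,d\omega\longrightarrow0.$$

*Proof.* Let $a_0:\mathbb C_+\to\mathbb D$ be holomorphic, and put $f_t(\zeta)=M_{t,\zeta}(a_0(\zeta))-M_{t,\zeta}(0)$. These holomorphic functions are bounded by $2$, and tend to zero pointwise by Lemma 1. By the Poisson formula, $\int\varphi f_t\,d\omega\to0$ for every Lorentzian $\varphi$. Lorentzians span a dense subspace of $L^1(\mathbb R)$, so this holds for all $\varphi\in L^1$. Taking $\varphi=g$ settles OA states.

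For an initial density $\rho_0$,

$$e(t)=\iint\big[M_{t,\omega}(e^{i\theta})-M_{t,\omega}(0)\big]\rho_0\,d\theta\,d\omega.$$

With the field fixed, this is a linear functional of $\rho_0\in L^1$ of norm at most $2$. By the case $a_0\equiv w$, it tends to zero on products $\varphi(\omega)P_w$ with $w\in\mathbb D$. These products span a dense subspace. ∎

### B. Occurrence of reliability

*Proof of Theorem 1(a).* Variations of solutions of (2) under a fixed drive have $h=\kappa b$. By (8), the vector field (2) stretches hyperbolic lengths at a rate at most

$$\lambda(s)=-\gamma\,\frac{1+s}{1-s}+\frac K2(\cos\alpha+s),\qquad s=|z|^2. \tag{10}$$

Put $x=1+s$ and $x_*=2\sin(|\alpha|/2)$. Then $\lambda(s)$ has the sign of $Kf-2\gamma$, where

$$f=\frac{(1-s)(\cos\alpha+s)}{1+s}=2+\frac{x_*^2}2-x-\frac{x_*^2}{x}.$$

On $1\le x<2$, the function $f$ has a unique maximum, at $x=\max(1,x_*)$. Its value is $\cos\alpha$ if $x_*\le1$, and $(2-x_*)^2/2$ otherwise. In both cases it equals $2\gamma/K_*$. Thus for $K\le K_*$ we have $\lambda\le0$, with equality for at most one $s$. For $K>K_*$, $\lambda$ is positive somewhere.

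Let $K\le K_*$ and take two solutions of (1) with the same drive. Evaluate their functions $a$ and $\tilde a$ at $\zeta=\omega_0+i\gamma$. By Lemma 2 and the Poisson formula, $z-a\to0$ and $\tilde z-\tilde a\to0$. Hence $a$ and $\tilde a$ solve (2) up to errors that tend to zero. By (6), they stay in a compact disc $|w|\le r_0<1$.

Let $D$ be their hyperbolic distance. The first variation formula gives, for almost every time at which $D>0$,

$$\dot D\le\int_{[a,\tilde a]}\lambda(|w|^2)\,\frac{|dw|}{1-|w|^2}+o(1),$$

where the integral runs along the geodesic segment. A geodesic meets a set $|w|=\text{const}$ in at most two points. The integral is therefore a continuous, strictly negative function of two distinct endpoints.

By compactness, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, at large times, $\dot D\le-c_\varepsilon$ whenever $D\ge\varepsilon$. Hence $D\to0$, and so $z-\tilde z\to0$. ∎

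### C. Loss of reliability

Let $K>K_*$ and $u=u_0e^{i\Omega t}$. In the frame rotating at frequency $\Omega$, Eq. (2) is autonomous, with drive $u_0$ and with $\omega_0$ replaced by $\Delta=\omega_0-\Omega$. A point $z$ with $s=|z|^2\in(0,1)$ is an equilibrium exactly when

$$u_0=z(A-iB),\qquad A=\frac{2\gamma}{1-s}-K\cos\alpha,\qquad B=\frac{2\Delta}{1+s}-K\sin\alpha. \tag{11}$$

By (7), the linearization there is $2\dot b=(-P+iQ)b-\bar\kappa z^2\bar b$, where

$$P=2\gamma\frac{1+s}{1-s}-K\cos\alpha,\qquad Q=2\Delta\frac{1-s}{1+s}-K\sin\alpha.$$

Its trace is $-P$, and its determinant is $(P^2+Q^2-K^2s^2)/4$.

The function $2\lambda=Ks-P$ is positive somewhere and tends to $-\infty$ as $s\to1$. So there is $s_0\in(0,1)$ with $0<P(s_0)<Ks_0$. Choose $\Delta$ so that $Q(s_0)=0$, and choose $u_0$ by (11) with $z=\sqrt{s_0}$. This equilibrium is a saddle. Also $u_0\ne0$, since otherwise rotational symmetry would prevent it from being isolated.

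*Proof of Theorem 1(c).* Keep this $\Delta$. Equilibria correspond to solutions of $U(s)=|u_0|^2$, where $U=s(A^2+B^2)$. Direct substitution gives

$$A=\frac{P-Ks\cos\alpha}{1+s},\qquad A+2sA'=\frac{P+Ks\cos\alpha}{1-s},$$

$$B=\frac{Q+Ks\sin\alpha}{1-s},\qquad B+2sB'=\frac{Q-Ks\sin\alpha}{1+s}.$$

Therefore $U'=(P^2+Q^2-K^2s^2)/(1-s^2)$, which has the sign of the determinant.

We have $U(0)=0$, $U'(s_0)<0$, and $U\to\infty$ as $s\to1$. Any regular value close to $U(s_0)$ is thus attained at two or more points where $U'>0$. Take $|u_0|^2$ to be such a value. If $K\cos\alpha\le2\gamma$, then $P>0$ on $(0,1)$, so both equilibria are asymptotically stable. ∎

*Proof of Theorem 1(b).* Let $W^u$ and $W^s$ be the local unstable and stable curves of the saddle. We use a pulse to make them cross twice.

*Step 1: the two curves are not both geodesic arcs.* Suppose that they are. The vector field is real analytic, so it is tangent to the two complete geodesics, including their four distinct endpoints on the unit circle. Geodesics meet that circle radially, so the angular velocity vanishes at these four points. But the angular velocity on the circle is $\Delta-K\sin\alpha+\operatorname{Im}(u_0\bar z)$. It has at most two zeros, because $u_0\ne0$.

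*Step 2: a pulse makes them cross twice.* Choose a point on each curve so that the two geodesic curvatures are not both zero. Exactly two automorphisms of $\mathbb D$ carry the point and tangent line of $W^u$ to those of $W^s$, and they differ by a half-turn. For at least one of them the curvature vectors differ, so the tangency is quadratic. A small normal displacement then gives an automorphism $J$ such that $J(W^u)$ crosses $W^s$ transversally at two points.

Add to $u_0$ a continuous pulse of fixed shape and integral $q$. As its duration tends to zero, the flow during the pulse converges in $C^1$ to the time-one map of $\dot z=(q-\bar qz^2)/2$. These maps generate all automorphisms of $\mathbb D$. Hence some finite train of pulses has a flow map $\Pi$ so close to $J$ that both crossings persist. Let $p_1,p_2\in W^u$ be their preimages under $\Pi$.

*Step 3: the horseshoe.* We follow the standard construction of Smale and Shilnikov. A planar $C^2$ diffeomorphism is $C^1$ conjugate to its linear part near a saddle [19]. So the time-one map $\phi$ under the constant drive can be written as $\phi(x,y)=(\lambda_+x,\lambda_-y)$ on a rectangle, with $0<\lambda_-<1<\lambda_+$. We carry out Steps 1 and 2 inside this rectangle.

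Write $(X,Y)=\Pi(x,y)$. Transversality means that $\partial X/\partial x\ne0$ at $p_j$. Near $p_j$ we can therefore solve for $(x,Y)=\Gamma_j(X,y)$, where $\Gamma_j$ is $C^1$ on a small square $|X|,|y|\le\varepsilon$. Given $(j_k)\in\{1,2\}^{\mathbb Z}$, an orbit of $\phi^n\circ\Pi$ with this itinerary is obtained by solving

$$X_k=\lambda_+^{-n}x_{k+1},\qquad y_k=\lambda_-^nY_{k-1},\qquad(x_k,Y_k)=\Gamma_{j_k}(X_k,y_k).$$

For large $n$, these equations define a contraction on the $\varepsilon$-ball of bounded sequences $(X_k,y_k)$, uniformly in the itinerary. Each iterate at a given index depends on finitely many symbols, so the fixed point depends continuously on the itinerary. Distinct itineraries give distinct orbits. This is the required conjugacy.

The drive consists of the pulse train followed by a wait of length $n$, repeated periodically. The two constant itineraries give distinct periodic responses, so the target is unreliable. ∎

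### D. General distributions and networks

*Proof of the Proposition.* (i) Let $\nu$ be the distribution of half widths. The Poisson formula gives $\int gf=\int f(\omega_0+i\gamma)\,d\nu(\gamma)$, and $\int d\nu/(2\gamma)=\pi g(\omega_0)/2$.

(ii) Move the contour to $\operatorname{Im}\zeta=1$, where $|g(x+i)|=\sqrt e\,g(x)$.

(iii) We use the standard device of an almost analytic extension. Put

$$I(y)=\int\big(g(x)+iyg'(x)\big)f(x+iy)\,dx.$$

Then $I(0+)=\int gf$, and integration by parts gives $I'(y)=y\int f(x+iy)\,g''(dx)$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The identity $I(0+)=-\int_0^\infty(\chi I)'dy$ gives (4) with

$$dm=-\big[y\chi(y)\,g''(dx)+\chi'(y)(g+iyg')\,dx\big]dy.$$

Both $|m|$ and $|m|/y$ have finite mass. ∎

*Proof of Theorem 2.* (a) Put $d_\eta=\limsup|z_\eta-\tilde z_\eta|$. Apply Lemma 2, the representation (4), and then Lemma 1 under the integral. The last step is justified by Fatou's lemma, since $|a-\tilde a|\le2$. We obtain

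$$d_\eta\le G_\eta\limsup|H_\eta-\tilde H_\eta|\le\sum_{\eta'}G_\eta\sigma_{\eta\eta'}d_{\eta'}.$$

Iterating this inequality gives $d=0$.

(b) Take all drives to be zero. For a constant field $h\ge0$, the stationary response is

$$z_\eta[h]=\int\frac{h}{\gamma+\sqrt{\gamma^2+h^2}}\,d\nu_\eta(\gamma).$$

It is continuous and increasing in $h$, and $z_\eta[h]/h\to G_\eta$ as $h\to0$. Define $\Psi_\eta(r)=z_\eta[\sum_{\eta'}\sigma_{\eta\eta'}r_{\eta'}]$.

A sufficiently small nonnegative Perron eigenvector $r\neq0$ of $(G_\eta\sigma_{\eta\eta'})$ satisfies $\Psi(r)\ge r$. Its iterates increase to a nonzero fixed point of $\Psi$. This is a stationary OA solution, and it coexists with the incoherent solution. ∎

### E. Breakdown under a frequency cutoff

We first design a periodic field that resonates with the oscillators at the cutoff. We then use a degree argument to split the response in two. By scaling, take $L=1$.

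The first step uses a standard saturation argument from geometric control theory.

**Lemma 3.** *For $\zeta=1$, every automorphism of $\mathbb D$ is the flow map of (5) over an arbitrarily short interval, for some real continuous field that vanishes at both ends.*

*Proof.* Let $S_t$ be the set of maps obtainable in this way in time at most $t$. The set $S=\bigcap_{t>0}\overline{S_t}$ is a closed semigroup. In the boundary coordinate $x=\tan(\theta/2)$, Eq. (5) reads

$$\dot x=\tfrac12(1+x^2)-Hx.$$

Short pulses show that $S$ contains all positive dilations. Conjugating the free motion by a dilation gives $\dot x=(k+x^2/k)/2$. Run this for time $2s/k$ and let $k\to\infty$, or for time $2sk$ and let $k\to0$. It follows that $S$ contains $x\mapsto x+s$ and $x\mapsto x/(1-sx)$ for all $s\ge0$.

For $s=1$, the composition of these two maps is $x\mapsto1/(1-x)$, which has order three. So their inverses lie in $S$, and conjugation by dilations gives both families for all real $s$. These generate the whole group. Hence every $S_t$ is dense.

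Each $S_t$ also has interior points. Take $H=c_1h_1+c_2h_2$, where $h_1,h_2$ are short bumps at slightly different times, followed by a variable wait. The numbers $q_j=\int h_je^{-it}dt$ are independent over $\mathbb R$. At $c_1=c_2=0$, the derivatives of the flow map in the three parameters correspond to the independent vector fields $(q_j-\bar q_jw^2)/2$ and $iw$. The inverse function theorem applies.

The product of a dense set and a nonempty open set is the whole group. So $S_{2t}$ is the whole group for every $t>0$. ∎

**Lemma 4.** *There is a real continuous $T$-periodic field $H$ with $M_{T,1}(w)=-w$ for which $a(t)=M_{t,1}(0)$ and $\Phi(t)=M_{t,1}'(0)$ satisfy $|I_2|>|I_1|$, where*

$$I_1=\int_0^T(1-a^2)\,dt,\qquad I_2=\int_0^T(1-a^2)\frac{\bar\Phi}{\Phi}\,dt.$$

*Proof.* Choose automorphisms $J_\pm$ with $J_\pm(0)=(1\pm i)/2$, so that $1-J_\pm(0)^2=1\mp i/2$. Precompose them with rotations so that

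$$\big(1-J_\pm(0)^2\big)\,\overline{J_\pm'(0)}\big/J_\pm'(0)=\sqrt5/2.$$

Using Lemma 3, steer the flow map from the identity to $J_+$, then to $J_-$, and then to $w\mapsto-w$. Take the total steering time to be at most $\tau^2$. On reaching each of $J_\pm$, wait for a time $\tau$ with $H=0$.

Both integrands are bounded by $2$, and they change by $O(\tau)$ during a wait. Hence $I_1=2\tau+O(\tau^2)$ and $I_2=\sqrt5\,\tau+O(\tau^2)$. Take $\tau$ small. ∎

*Proof of Theorem 3.* Fix $H$ and $T$ from Lemma 4. Let $v=1+\varepsilon$, with $\varepsilon>0$ small. After rescaling time, the target has density $g(\omega/v)/v$ and coupling $k=vK$. From now on $z[\cdot]$ refers to this density.

*Step 1: a fixed point problem.* Let $\mathcal X$ be the Banach space of real continuous functions with $\delta(t+T)=-\delta(t)$. For real fields, the periodic solution at $-\bar\zeta$ is the conjugate of that at $\zeta$. Since $g$ is even, $z[H\pm\delta]$ is real. Also $z[H+\delta](t+T)=z[H-\delta](t)$. Hence

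$$\mathcal T(\delta)=\frac k2\big(z[H+\delta]-z[H-\delta]\big)$$

maps $\mathcal X$ into itself, with norm at most $k$.

If $\mathcal T(\delta)=\delta\ne0$, then

$$u:=H+\delta-kz[H+\delta]=H-\delta-kz[H-\delta]$$

is $T$-periodic, and $z_\pm=z[H\pm\delta]$ are the required responses. It remains to find a nonzero fixed point.

Let $m$ represent $g_1$ as in (4), and fix a small $y_0>0$. Deforming the interval $[-v,v]$ into $\mathbb C_+$ gives, for a real periodic field $F$,

$$z[F]=\frac{2c}v\int_0^{y_0}\operatorname{Im}a^F(t,v+iy)\,dy+\frac cv\int_{-v}^va^F(t,x+iy_0)\,dx+\int a^F(t,v\zeta)\,dm. \tag{12}$$

By (9) and dominated convergence, $\mathcal T$ is continuous. For real $\omega$, the change in $a^F$ over a time $t$ is at most $\min\{2,(|\omega|+\|F\|_\infty)t\}$. Hence $\mathcal T$ is compact, by the Arzelà–Ascoli theorem.

*Step 2: the derivative at zero.* At $\zeta=1$, the fixed point $0$ of $M_{T,\zeta}$ has multiplier $-1$. The fixed point and its multiplier $\mu(\zeta)$ therefore continue holomorphically to a neighbourhood of $1$. In $\mathbb C_+$ the continuation agrees with $a^H(0,\zeta)$. We have $|\mu|=1$ for real $\zeta$ near $1$, and $|\mu(1+iy)|\le e^{-Ty}$ by Lemma 1. Thus

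$$1+\mu(\zeta)=-i\beta(\zeta-1)+O(|\zeta-1|^2),\qquad\beta\ge T. \tag{13}$$

For fixed small $\varepsilon$, the right side of (12) is Fréchet differentiable at $F=H$, in the space of $2T$-periodic fields. In the first term, $\mu^2\ne1$ on the whole closed segment, so the implicit function theorem applies uniformly. In the other two terms it applies at each point, and (9) and (4) justify differentiation under the integral. The derivatives of these two terms are bounded independently of $\varepsilon$.

For $\zeta$ near $1$, write $a=a^H(t,\zeta)$ and set

$$\Phi_\zeta(t)=\exp\int_0^t(i\zeta-Ha)\,dt',\qquad\ell_\zeta(\delta)=\frac12\int_0^T\frac{(1-a^2)\delta}{\Phi_\zeta}\,dt.$$

The derivative of the periodic solution in the direction $\delta\in\mathcal X$ is the solution of (7) with $b(T)=-b(0)$:

$$b(t)=\Phi_\zeta(t)\Big[-\frac{\mu}{1+\mu}\,\ell_\zeta(\delta)+\frac12\int_0^t\frac{(1-a^2)\delta}{\Phi_\zeta}\,dt'\Big].$$

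Put $\ell=\ell_1$, and note that $\Phi_1=\Phi$. By (13),

$$b(t)=\frac{i\,\Phi(t)\ell(\delta)}{\beta(\zeta-1)}+O(\|\delta\|_\infty).$$

Moreover, $\int_0^{y_0}i\,dy/(\varepsilon+iy)=\log(1/\varepsilon)+O(1)$. Define the real-linear map $E:\mathbb C\to\mathcal X$ by $Eq=\operatorname{Im}(\Phi q)$. We have shown that

$$\mathcal T'(0)=k(\Lambda E\ell+R),\qquad\Lambda=\frac{2c}{\beta v}\log\frac1\varepsilon,\qquad\|R\|\le C, \tag{14}$$

with $C$ independent of $\varepsilon$ and $K$. The operator $R$ is compact, since $\mathcal T'(0)$ is compact and $E\ell$ has finite rank.

*Step 3: the index.* We use the following facts about the Leray–Schauder degree [20]. For a compact map $\mathcal T$ with bounded range, $I-\mathcal T$ has degree $1$ on a large ball. If $\mathcal T(0)=0$ and $I-\mathcal T'(0)$ is invertible, then $0$ is an isolated fixed point with the index of this linear map. The index of linear maps is multiplicative. For a finite-rank perturbation of the identity, it is the sign of the determinant.

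On $\mathbb C\cong\mathbb R^2$ we have $\ell Eq=(I_1q-I_2\bar q)/(4i)$. Lemma 4 therefore gives

$$\det(\ell E)=\frac{|I_1|^2-|I_2|^2}{16}<0.$$

Choose $K_0$ so small that, for $0<k<2K_0$ and all small $\varepsilon$, we have $\|kR\|\le1/2$ and

$$\det W\le\tfrac12\det(\ell E),\qquad W:=\ell(I-kR)^{-1}E.$$

By (14),

$$I-\mathcal T'(0)=(I-kR)\big(I-k\Lambda(I-kR)^{-1}E\ell\big).$$

The first factor is homotopic to the identity through invertible maps, so it has index $1$. The second has determinant

$$1-k\Lambda\operatorname{tr}W+k^2\Lambda^2\det W.$$

Fix $0<K<K_0$ and let $\varepsilon\to0$. The matrix $W$ stays bounded and $\Lambda\to\infty$, so this determinant is negative for small $\varepsilon$. The fixed point $0$ then has index $-1$. Since the total degree is $1$, there is a nonzero fixed point. ∎

## VI. CONCLUSION

For an infinite Lorentzian target, every drive determines the long-time order parameter exactly when $K\le K_*$. Up to a lag of $\pi/3$, this says only that the target cannot synchronize alone. Beyond that lag, a normally silent target can be bistable under a steady source and can carry a horseshoe under a modulated one. Weak coupling guarantees reliability for networks whose frequency densities have finite gain, whereas at zero lag a symmetric cutoff can remove that guarantee altogether.

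Some questions remain open. We have not shown that the horseshoe belongs to a chaotic attractor, or that the responses in Theorem 3 are stable. The construction in Theorem 3 uses a detuning that is exponentially small in $1/K$. The exact threshold for Gaussian frequencies, and the effect of finite population size, are also not settled here.
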